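# Must Recurrent Networks Pay for Sequence Length in Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that stochastic gradient descent (SGD) on a randomly initialized ReLU recurrent neural network (RNN) learns sums of smooth functions of individual tokens. Their sample bound, and those that followed, carry large powers of the sequence length $L$. For common activations they grow like $L^{O(\log(1/\varepsilon))}$. How much of this is necessary?

We prove a learning theorem for the same network and the same Gaussian initialization that charges nothing for length beyond an explicit norm of the target. As one consequence, the RNN learns smooth two-layer networks of the *entire* normalized sequence with a number of samples and SGD steps *independent of $L$*. As another, after a fixed encoding of the input, it learns the Allen-Zhu–Li class from $O(L^4/\varepsilon^2)$ samples. This is minimax optimal up to an absolute constant.

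## 1 Introduction

An RNN pushes each token through the same nonlinear map up to $L$ times before it predicts. Each application may distort what the state remembers, and analyses of training pay for this possibility with powers of $L$. We ask two questions.

1. (Length). Can an RNN learn nonlinear functions of all its tokens, with no fading memory, from a number of samples independent of $L$?
2. (Optimality). On the classes it is known to learn, can it match the sample complexity of the best possible learner?

Allen-Zhu and Li [1], building on [2], gave the first guarantee covering both training and generalization for ReLU RNNs. Their targets are *additive*: each term reads one token. Their bound is an unspecified polynomial in $L$ times a polynomial in the complexity of the target's Taylor series at radius $\sqrt L$.

Two later papers are closest to ours. Wang, Shen, Hu and Cao [3] introduced the target-independent input scale $L^{-3/2}$, which we adopt. For classification with a margin, they learn additive targets with an overhead of $L^9$. They also allow interactions, at a cost exponential in either the number or the span of the interacting tokens. Panigrahi and Goyal [4] learn two-layer networks of the whole sequence. Their radius is an unspecified polynomial in $L$, and their sample bound has a further factor $\mathsf{poly}(L)$.

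Other results rely on short memory. The bounds of [5] for diagonal RNNs become exponential in $L$ outside the contractive regime. The length-independent bounds of [6] concern stable state-space models and do not address training.

We answer both questions affirmatively, without altering the network, its initialization or the SGD update. The main step is a lower bound on the tangent kernel that loses only an absolute constant relative to the kernel's diagonal.

## 2 Notations

The letters $c,C$ denote positive absolute constants, and $a=b\pm e$ means $|a-b|\le e$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. Let $\sigma(z)=\max\{z,0\}$. For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite (PSD). For power series, $\mathcal P\trianglerighteq\mathcal Q$ means that $\mathcal P-\mathcal Q$ has nonnegative coefficients.

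We use the arc-cosine function [10]
$$\kappa(a)=\frac{\sqrt{1-a^2}+(\pi-\arccos a)a}{\pi},\qquad \kappa'(a)=1-\frac{\arccos a}{\pi},\qquad \kappa''(a)=\frac{1}{\pi\sqrt{1-a^2}} .$$
It is convex, its Taylor coefficients are nonnegative, and $\kappa(1)=\kappa'(1)=1$. In particular $\kappa(a)\ge a$. For $u\in[0,1]$,
$$1-\sqrt u/2\ \le\ \kappa'(1-u)\ \le\ 1-\sqrt{2u}/\pi. \tag{2.1}$$
Put $\omega_n=4^{-n}\binom{2n}{n}=\Theta((n+1)^{-1/2})$.

**Function complexity.** For $\Phi(z)=\sum_{k\ge1}c_kz^k$, let
$$\|\Phi\|_R=\max\Big\{1,\sum_k|c_k|R^k\Big\},\qquad \mathfrak c(\Phi)=\max\Big\{1,\sum_k k^{3/4}|c_k|\Big\}.$$
For a family of functions, take the maximum. Both $\mathfrak c(\Phi)$ and $\|\Phi\|_{1.55}$ are absolute constants for $\sin z$, $e^z-1$ and $\tanh z$.

## 3 Problem Formulation

Let $L\ge3$. An example from an unknown distribution $\mathcal D$ consists of unit vectors $x^\star_2,\dots,x^\star_{L-1}\in\mathbb R^{d_x}$ and labels $y^\star_j$ at a fixed nonempty set of times $J\subseteq\{3,\dots,L\}$. All times are labeled in [1], while $J=\{L\}$ in [3, 4].

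**Definition 3.1.** *Let $\varepsilon_x=\frac14L^{-3/2}$, and let $\mathbf e_\ell$ be the standard basis of $\mathbb R^L$. The network receives*
$$x_1=(0,\mathbf e_1),\qquad x_\ell=(\varepsilon_x\varphi(x^\star_\ell),\ \beta\mathbf e_\ell)\quad(1<\ell<L),\qquad x_L=(0,\ \varepsilon_x\mathbf e_1+\beta\mathbf e_L).$$
*We call the two components the token block and the clock block. The* plain *input has $\varphi(x)=x$ and $\beta=0$. We allow two options:*

- *a* clock, *meaning $\beta=L^{-1/2}$;*
- sign features, *meaning $\varphi(x)=m^{-1/2}\operatorname{sign}(\Omega\,(x,1))$ for a frozen standard Gaussian $\Omega\in\mathbb R^{m\times(d_x+1)}$.*

Apart from unused coordinates, the plain input is that of [1] with a particular $\varepsilon_x$.

For sign features, $\mathbb E\langle\varphi(x),\varphi(x')\rangle=\frac2\pi\arcsin\frac{1+\langle x,x'\rangle}{2}=\sum_{n\ge0}\pi_n\langle x,x'\rangle^n$, where $\pi_n\ge0$ and $\sum_n\pi_n=1$. In this case define the *ideal feature* of token $i$ as $v_i=(\sqrt{\pi_n}\,(x_i^\star)^{\otimes n})_{n\ge0}$. Without sign features let $v_i=x^\star_i$.

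### 3.1 The Learner Network

As in [1], the entries of $W\in\mathbb R^{m\times m}$ and $A$ are i.i.d. $\mathcal N(0,2/m)$, and those of $B\in\mathbb R^{d\times m}$ are i.i.d. $\mathcal N(0,1/d)$. The network is
$$h_0=0,\qquad g_\ell=Wh_{\ell-1}+Ax_\ell,\qquad h_\ell=\sigma(g_\ell),\qquad F_j(x^\star;W)=Bh_j .$$
Write $D_\ell=\operatorname{diag}(\mathbb 1_{g_\ell\ge0})$. The loss $G(\cdot,y)$ is convex and 1-Lipschitz, with $|G(0,y)|\le1$. For a predictor $f$, let
$$\mathsf{Risk}(f)=\mathbb E_{\mathcal D}\sum_{j\in J}G(f_j(x^\star),y_j^\star).$$
SGD starts from $W_0=0$, draws one fresh example per step, and updates
$$W_{t+1}=W_t-\eta\nabla_{W_t}\sum_{j\in J}G(\lambda F_j(x^\star;W+W_t),y^\star_j).$$
Here $\lambda$ is an output scale, and $\nabla$ is computed by backpropagation. The number of steps $T$ is also the number of samples.

### 3.2 Concept Class

Our targets are causal power series in the tokens:
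$$F^*_j(x^\star)=\sum_{k\ge1}\ \sum_{\mathbf i\in\{2,\dots,j-1\}^k}\Xi_{j,\mathbf i}\,v_{\mathbf i},\qquad v_{\mathbf i}=v_{i_1}\otimes\cdots\otimes v_{i_k}. \tag{3.1}$$
Each $\Xi_{j,\mathbf i}$ is an arbitrary linear map into $\mathbb R^d$. The complexity of such a series is
$$\mathfrak N(F^*)^2=\sum_{j\in J}\sum_{k,\mathbf i}\frac{\|\Xi_{j,\mathbf i}\|_F^2}{\mu_{j,\mathbf i}},\qquad \mu_{j,\mathbf i}=\Big(\frac jL\Big)^{3/2}\,\frac{j-\max\mathbf i}{L}\,(1.2\,j)^{-k}. \tag{3.2}$$
Since $\sum_{k,\mathbf i}\mu_{j,\mathbf i}\le5$, Cauchy–Schwarz gives $\|F_j^*(x^\star)\|\le3\mathfrak N(F^*)$.

**Example 3.2.** The additive class of [1] consists of the functions
$$F^*_{j,s}(x^\star)=\sum_{i=2}^{j-1}\sum_{r=1}^p\Phi_{i\to j,r,s}(\langle w_{i\to j,r,s},x_i^\star\rangle),\qquad s\in[d],\quad\|w_{i\to j,r,s}\|=1 . \tag{3.3}$$

**Example 3.3.** Regard $x^\star/\sqrt L$ as a single vector in the unit ball. A two-layer network of this vector is
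$$F^*_{L,s}(x^\star)=\sum_{r=1}^p\Phi_{r,s}\big(\langle w_{r,s},x^\star\rangle/\sqrt L\big),\qquad \|w_{r,s}\|\le1 . \tag{3.4}$$
All tokens may interact, and the first may matter as much as the last.

## 4 Our Result: Length-Free and Optimal Sample Complexity

Let $\chi=|J|^2$ without a clock, and $\chi=|J|(1+|J|/\sqrt L)$ with one. Put $\Lambda=\log(4/\delta)$ and $\rho=Ld\log(m/\delta)$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $\mathfrak N\ge1$, and suppose $m\ge\mathsf{poly}(L,d,\mathfrak N,1/\varepsilon,\Lambda)$. Run SGD with*
$$\lambda=\frac{\varepsilon}{\rho^3},\qquad \eta=\Theta\Big(\frac{\varepsilon d}{\chi\Lambda\lambda^2mL}\Big),\qquad T=\Theta\Big(\frac{\chi\,\mathfrak N^2\Lambda}{\varepsilon^2}\Big),$$
*for suitable absolute constants. For every $\mathcal D$ and every $F^*$ with $\mathfrak N(F^*)\le\mathfrak N$, with probability at least $1-\delta$ over the initialization and the samples,*
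$$\frac1T\sum_{t=0}^{T-1}\mathsf{Risk}\big(\lambda F(\cdot\,;W+W_t)\big)\le\mathsf{Risk}(F^*)+\varepsilon .$$

Below, "learns" refers to this guarantee. The first two consequences use the plain input.

**Corollary 4.1** (no dependence on length). *If $L$ dummy tokens are appended and the label is read at the last step, SGD learns (3.4) with*
$$T=O\big(dp^2\|\Phi\|_{1.55}^2\,\Lambda/\varepsilon^2\big).$$
*If each token's block of each $w_{r,s}$ has norm at most $L^{-1/2}$, the dummy tokens can be omitted at the price of a factor $O(\log(2dp\|\Phi\|_{1.55}/\varepsilon))$.*

**Corollary 4.2** (the setting of [1]). *With all times labeled, SGD learns (3.3) with*
$$T=O\big(dp^2\|\Phi\|^2_{\sqrt{1.2L}}\;L^4\log L\;\Lambda/\varepsilon^2\big).$$
*For $J=\{L\}$, the factor $L^4\log L$ becomes $L\log L$.*

For the optimal rate we use the *slow input*. Repeat each token $L$ times, append $(L-2)L$ dummy tokens, and apply Definition 3.1 to this longer sequence, with a clock and sign features. The labels are read in order at the last $L-2$ steps. This encoding depends on neither $\mathcal D$ nor the target.

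**Theorem 2.** *With the slow input and width $\mathsf{poly}(L,d,p,\mathfrak c(\Phi),1/\varepsilon,\Lambda)$, SGD learns (3.3), with all times labeled, using*
$$T=O\big(dp^2\,\mathfrak c(\Phi)^2L^4\,\Lambda/\varepsilon^2\big).$$
*If there are no dummy tokens and label $j$ is read right after the last copy of token $j-1$, the same holds with an extra factor $\log L$.*

**Theorem 3.** *Let $\varepsilon\le1/16$ and $\delta\le1/8$. There is an admissible loss for which every algorithm with this guarantee needs*

- *$\Omega(dp^2\mathfrak c^2L^4\Lambda/\varepsilon^2)$ samples for the class (3.3) with $\mathfrak c(\Phi)\le\mathfrak c$ and all times labeled;*
- *$\Omega(\mathfrak N^2\Lambda/\varepsilon^2)$ samples for the class $\mathfrak N(F^*)\le\mathfrak N$ with $J=\{L\}$.*

### 4.1 Interpretation and Discussion

**Comparison to the original theorem.** The complexity $\mathfrak C_\varepsilon(\Phi,\sqrt L)$ of [1] dominates $\sum_k|c_k|(1.2L)^{k/2}$. Corollary 4.2 therefore covers every target covered there. It gives an explicit bound, has no $\log m$ factor in $T$, and allows every $\varepsilon\in(0,1)$. For $\tanh$, Theorem 2 replaces $L^{O(\log(1/\varepsilon))}$ by a rate that is optimal simultaneously in $L,d,p,\varepsilon$ and $\delta$. The remaining $L^4$ reflects scale alone, because the loss adds up $L$ outputs, each of size up to $L$.

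**Comparison to later work.** For a single output, the overhead $L^9$ of [3] becomes $L\log L$. Their guarantee is of a different type: it assumes a margin and has rate $1/\varepsilon$, whereas ours is agnostic. For (3.4), the bound of [3] is exponential in $L$, and that of [4] grows at least polynomially. Corollary 4.1 does not involve $L$.

**What still depends on length.** The width, and hence the cost of each step, remains polynomial in $L$, and we have not optimized it. With the plain input, the radius for (3.3) is still of order $\sqrt L$. Theorem 2 removes it with random features, a standard device [13]. Reaching the optimal exponent also takes Theorem 1 and the clock. Optimality is meant in the worst case over admissible losses and distributions.

### 4.2 Conclusion

A Gaussian ReLU RNN trained by SGD can learn nonlinear functions of an arbitrarily long sequence from a fixed number of examples. With a fixed input encoding, it is also a sample-optimal learner for the additive class.

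# Proof Overview

The proof of Theorem 1 has three steps.

1. We show that the limiting tangent kernel gives each monomial in (3.1) weight at least $c\mu_{j,\mathbf i}$ (Section 5). The kernel is a sum of products of ReLU gates, with $\Theta(L^2)$ gate occurrences in all. Each occurrence contributes a nonlinear part of size $\Theta(1/L)$. Collecting all of them matches the diagonal, which is $\Theta(L)$. This is the main new step.
2. We pass to finite width and obtain a nearby network that fits the target (Section 6).
3. We show that SGD competes with this network in population risk (Sections 7 and 8).

Section 9 proves the remaining results. The appendix proves the finite-width estimates.

From now on, $\mathsf{poly}$ is a factor bounded by a fixed polynomial in $\rho$, $\mathfrak N$ and $1/\varepsilon$. "W.h.p." means with probability $1-e^{-\Omega(\rho^2)}$. The assumption on $m$ makes each term $\mathsf{poly}\cdot m^{-c}$ as small as needed.

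## 5 The Limiting Kernel Contains the Concept Class

Let $\gamma=\varepsilon_x^2=1/(16L^3)$, $q_0=0$, and $q_\ell=1+(\ell-1)(\gamma+\beta^2)\in[1,2]$. Take two inputs $x,x'$, with ideal features in place of $\varphi$. Set $H_{0,\cdot}=H_{\cdot,0}=0$ and
$$c_{\ell,\ell'}=\frac{H_{\ell-1,\ell'-1}+\langle x_\ell,x'_{\ell'}\rangle}{\sqrt{q_\ell q_{\ell'}}},\qquad H_{\ell,\ell'}=\sqrt{q_\ell q_{\ell'}}\,\kappa(c_{\ell,\ell'}),$$
$$K_{j,j'}(x,x')=\frac1{2L}\sum_{n=0}^{\min(j,j')-2}H_{j-n-1,j'-n-1}\prod_{t=0}^{n}\kappa'(c_{j-t,j'-t}). \tag{5.1}$$
This is the recurrent tangent kernel [7–9] for $W$. Reading learnability from a kernel's Taylor coefficients follows [11, 12, 3].

**Lemma 5.1** (upper bound). *We have $0\le K_{j,j'}\le1$. With a clock, $K_{j,j'}\le\pi/\sqrt L$ for $j\ne j'$.*

*Proof.* Each summand in (5.1) lies in $[0,2]$. For distinct $\ell,\ell'\ge2$ the clock blocks are orthogonal, so Cauchy–Schwarz gives
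$$c_{\ell,\ell'}\le\sqrt{\frac{(q_{\ell-1}+\gamma)(q_{\ell'-1}+\gamma)}{q_\ell q_{\ell'}}}\le1-\frac{\beta^2}2 .$$
By (2.1), each gate $\kappa'(c_{\ell,\ell'})$ is at most $1-\beta/\pi$. Now sum the geometric series. □

**Lemma 5.2** (lower bound). *As kernels on pairs $(x,j)$ with $j\ge 3$,*
$$K_{j,j'}(x,x')\ \succeq\ c\,\mathbb 1_{j=j'}\sum_{k,\mathbf i}\mu_{j,\mathbf i}\langle v_{\mathbf i},v'_{\mathbf i}\rangle .$$

The next three subsections prove this lemma.

### 5.1 Separating the Output Times

For a lag $t\ge0$ and $\ell=j-t$, let $p_t=\sqrt{q_{\ell-1}/q_\ell}$ and $u_t=x_\ell/\sqrt{q_\ell}$. Set both to zero if $\ell<1$. Define $p'_t,u'_t$ from $(x',j')$ in the same way. Starting from $c^{(L)}=0$, the recursion above reads
$$c^{(t)}=p_tp'_t\,\kappa(c^{(t+1)})+\langle u_t,u'_t\rangle,\qquad 2LK_{j,j'}=\sqrt{q_jq_{j'}}\sum_{n=0}^{L-1}\kappa(c^{(n+1)})\prod_{t=0}^np_tp'_t\,\kappa'(c^{(t)}).$$
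Split $\langle u_t,u'_t\rangle$ into its token part and its clock part. Then $K/\sqrt{q_jq_{j'}}$ is a power series with nonnegative coefficients in PSD kernels. It converges absolutely because $p_t^2+\|u_t\|^2\le1$. Every monomial is PSD by the Schur product theorem, so discarding monomials decreases $K$ in the PSD order.

Discard all monomials that have no clock factor. The rest vanish for $j\neq j'$. Indeed, clock blocks at distinct times are orthogonal except for the pair $\{1,L\}$. That pair never occurs at a common lag, since $j,j'\ge3$.

Now fix $j=j'$ and write $r_i=\langle v_i,v_i'\rangle$. Multiply every clock inner product by a variable $z$, and let $\mathcal P(z,r)$ be the resulting series for $2LK_{j,j}$. The retained monomials sum to $\mathcal P(1,r)-\mathcal P(0,r)$. Since $\langle v_{\mathbf i},v'_{\mathbf i}\rangle=r_{i_1}\cdots r_{i_k}$, it suffices to prove
$$\mathcal P(1,r)-\mathcal P(0,r)\ \trianglerighteq\ cL\sum_{k,\mathbf i}\mu_{j,\mathbf i}\,r_{i_1}\cdots r_{i_k}. \tag{5.2}$$

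### 5.2 The Contribution of a Single Gate

Write $c_\ell=c_{\ell,\ell}$. For $\ell<j$ we have
$$c_1=z,\qquad q_\ell c_\ell=q_{\ell-1}\kappa(c_{\ell-1})+\beta^2z+\gamma r_\ell\quad(\ell\ge2).$$
Let $a_\ell(z)$ be the value of $c_\ell$ at $r=0$. Keeping only the terms of degree at most one in $r$ gives
$$c_\ell\trianglerighteq a_\ell+\sum_{i=2}^\ell b_{i,\ell}\,r_i,\qquad b_{i,\ell}(z)=\frac{\gamma}{q_\ell}\prod_{n=i}^{\ell-1}\kappa'(a_n(z)).$$
As series in $(a,y)$, we have $(1-(a+y)^2)^{-1/2}\trianglerighteq(1-a^2-2ay)^{-1/2}$. Expand the right side in $y$ and integrate to get
$$\kappa'(a+y)\trianglerighteq\kappa'(a)+\sum_{k\ge1}\psi_k(a)y^k,\qquad \psi_k(a)=\frac{\omega_{k-1}}{\pi k}(2a)^{k-1}(1-a^2)^{1/2-k}. \tag{5.3}$$

*At $z=1$.* Since $\kappa(a)\ge a$, induction gives $0<1-a_\ell(1)\le(\ell-1)\gamma/q_\ell$ for $\ell\ge2$. Hence $a_\ell(1)\ge0.99$, and (2.1) gives $\kappa'(a_\ell(1))\ge1-\frac1{8L}$. Any product of at most $L$ such factors is at least $7/8$. So for $\mathbf i\in\{2,\dots,\ell\}^k$,
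$$\psi_k(a_\ell(1))\prod_{n=1}^kb_{i_n,\ell}(1)\ \ge\ \frac{\omega_{k-1}}{\pi k}\,1.98^{k-1}\Big(\frac{2j\gamma}{q_\ell}\Big)^{1/2-k}\Big(\frac{7\gamma}{8q_\ell}\Big)^k\ \ge\ c\sqrt{j\gamma}\,(1.2\,j)^{-k}. \tag{5.4}$$
The last step uses $0.99\cdot\frac78>\frac1{1.2}$ to absorb the factor $k^{-3/2}$. The powers of $\gamma$ cancel down to $\sqrt\gamma$ at every degree.

*At $z=0$.* We claim that $1-a_\ell(0)\ge\ell^{-2}$. This holds for $\ell=1$. With $u=1-a_\ell(0)$, convexity and (2.1) give
$$1-a_{\ell+1}(0)\ge1-\kappa(1-u)\ge u(1-\sqrt u/2).$$
The right side increases on $[0,1]$ and is at least $(\ell+1)^{-2}$ at $u=\ell^{-2}$. This proves the claim.

On the other hand, $1-a_\ell(1)^2\le2\ell\gamma\le\frac1{8\ell^2}$, and $a_\ell(0)\le a_\ell(1)$. Therefore
$$\psi_k(a_\ell(0))\le8^{-1/2}\psi_k(a_\ell(1))\le\tfrac12\psi_k(a_\ell(1)). \tag{5.5}$$

### 5.3 Summing over the Gates

We have $\mathcal P=\sum_{n=2}^jq_{n-1}\kappa(c_{n-1})\prod_{\ell=n}^j\kappa'(c_\ell)$ and $\kappa'(c_j)\trianglerighteq\frac12$. Keep the terms in which exactly one gate $\ell<j$ depends on $r$, and apply (5.3) to that gate. This gives
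$$\mathcal P\ \trianglerighteq\ \sum_{\ell=2}^{j-1}w_\ell(z)\sum_{k\ge1}\psi_k(a_\ell)\Big(\sum_{i=2}^\ell b_{i,\ell}r_i\Big)^k,\qquad w_\ell=\frac12\sum_{n=2}^{\ell}q_{n-1}\kappa(a_{n-1})\prod_{\substack{n\le\ell'<j\\ \ell'\ne\ell}}\kappa'(a_{\ell'}).$$
The estimates at $z=1$ show that $w_\ell(1)\ge(\ell-1)/3$.

Taking the value at $z=1$ minus the value at $z=0$ preserves $\trianglerighteq$. All factors are nondecreasing in $z$. By (5.5), each term therefore keeps at least half of its value at $z=1$. By (5.4), the ordered tuple $\mathbf i$ receives weight at least
$$c\sqrt{j\gamma}\,(1.2j)^{-k}\sum_{\ell=\max\mathbf i}^{j-1}(\ell-1)\ \ge\ c\sqrt{j\gamma}\,(1.2j)^{-k}\,\frac{j\,(j-\max\mathbf i)}3\ =\ \frac{c}{12}\,L\,\mu_{j,\mathbf i}.$$
This proves (5.2), and with it Lemma 5.2. □

## 6 Coupling and Existence of a Good Network

Rescale a perturbation $W'$ as $V=\lambda\sqrt{mL/d}\;W'$, and put $f_j(x;V)=\lambda F_j(x^\star;W+W')$. The Jacobian at $V=0$ is
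$$\Psi_j(x)=\sqrt{d/(mL)}\;\nabla_WF_j(x^\star;W),$$
with components $\Psi_{j,s}(x)$ for $s\in[d]$. In the variable $V$, SGD has step size $\theta=\eta\lambda^2mL/d=c\varepsilon/(\chi\Lambda)$. Let $g=2\sqrt\chi$ and $R=\theta gT\le\mathsf{poly}$.

**Lemma 6.1** (kernel concentration). *Fix two true inputs. W.h.p., for all $j,j',s,s'$,*
$$\langle\Psi_{j,s}(x),\Psi_{j',s'}(x')\rangle=\mathbb 1_{s=s'}K_{j,j'}(x,x')\pm\mathsf{poly}\cdot m^{-1/4}.$$

**Lemma 6.2** (linearization). *Fix a true input. W.h.p., for all $j$ and all $V$ with $\|V\|_F\le R$,*
$$\|f_j(x;V)-\Psi_j(x)V\|\le C\lambda\rho+\mathsf{poly}\cdot m^{-1/8},\qquad\|\nabla f_j(x;V)-\Psi_j(x)\|_F\le\mathsf{poly}\cdot m^{-1/8}.$$

Estimates of this kind appear in [1–3]. Appendices B and C prove them for our inputs.

Given the initialization, call $x$ *good* if the conclusion of Lemma 6.2 holds for $x$ and that of Lemma 6.1 holds for $(x,x)$. Redefine $\Psi(x)=0$ for bad $x$.

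**Lemma 6.3** (existence). *W.h.p. over the initialization:*

*(a)* $\mathbb E_{x}\big[\mathbb 1_{x\text{ bad}}\big(\mathfrak N+\max_j\sup_{\|V\|_F\le R}\|f_j(x;V)\|\big)\big]\le e^{-\Omega(\rho^2)}$.

*(b) Some $V^*$ with $\|V^*\|_F\le C\mathfrak N$ satisfies $\mathbb E_x\sum_{j\in J}\|\Psi_j(x)V^*-F^*_j(x^\star)\|\le\mathsf{poly}\cdot m^{-1/8}$.*

*Proof.* (a) Since $\|W'\|\le1$, the supremum is at most $\|B\|(\|W\|+1)^L\sum_\ell\|Ax_\ell\|$. This quantity has second moment at most $m^CC^L$. Each fixed $x$ is bad with probability $e^{-\Omega(\rho^2)}$. Apply Cauchy–Schwarz, Fubini's theorem and Markov's inequality.

(b) Let $\nu$ be the law of $(x,j,s)$, where $x$ comes from $\mathcal D$ and $(j,s)$ is uniform on $J\times[d]$. Define $S$ by $(SV)(x,j,s)=\langle\Psi_{j,s}(x),V\rangle$, as a map into $L^2(\nu)$. Let $\mathcal K$ be the integral operator with kernel $\mathbb 1_{s=s'}K_{j,j'}$.

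The kernels of $SS^*$ and $\mathcal K$ are bounded by 2. Lemma 6.1, Fubini's theorem and Markov's inequality then give $\|SS^*-\mathcal K\|_F\le\zeta:=\mathsf{poly}\cdot m^{-1/4}$ w.h.p. By Lemma 5.2 and Cauchy–Schwarz, every $\alpha\in L^2(\nu)$ satisfies
$$\langle\alpha,F^*\rangle^2\le C\mathfrak N^2\langle\alpha,\mathcal K\alpha\rangle\le C\mathfrak N^2\langle\alpha,(SS^*+\zeta)\alpha\rangle .$$
For $\alpha=(SS^*+\zeta)^{-1}F^*$, this says that $\langle\alpha,F^*\rangle\le C\mathfrak N^2$. Put $V^*=S^*\alpha$. Then $SV^*-F^*=-\zeta\alpha$, so
$$\|V^*\|_F^2+\zeta^{-1}\|SV^*-F^*\|^2_{L^2(\nu)}=\langle\alpha,F^*\rangle\le C\mathfrak N^2 .$$
Both assertions follow. □

## 7 Optimization and Generalization

We bound the population risk directly by an online argument, as in [14]. The iterates are not projected, so we confine them with a stopping time, in the spirit of [15]. Because $V^*$ need not be a minimizer, we measure distances from a proximal point.

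**Lemma 7.1.** *Let $\mathcal L$ be convex and $g$-Lipschitz. Let $V_0=0$ and $V_{t+1}=V_t-\theta\nabla_t$, where $\|\nabla_t\|_F\le g$. Write $\bar\nabla_t$ for the mean of $\nabla_t$ given the past. Suppose that*
$$\mathcal L(V_t)-\mathcal L(U)\le\langle\bar\nabla_t,V_t-U\rangle+\varepsilon_0\qquad\text{whenever }\|U-V^*\|_F\le\theta gT .$$
*Then, with probability at least $1-\delta/4$,*
$$\frac1T\sum_{t<T}\mathcal L(V_t)\le\mathcal L(V^*)+200\Big(\frac{\|V^*\|_F^2}{\theta T}+\theta g^2\Lambda+\varepsilon_0\Big).$$

*Proof.* Let $U$ minimize $\mathcal L(V)+\frac2{\theta T}\|V-V^*\|_F^2$, and put $r=\|U-V^*\|_F$. Then $\mathcal L$ has a subgradient of norm $4r/(\theta T)$ at $U$. Consequently $r\le\theta gT$, and
$$\mathcal L(U)\le\mathcal L(V^*)-\frac{2r^2}{\theta T},\qquad \mathcal L(V)-\mathcal L(U)\ge-\frac{4r}{\theta T}\|V-U\|_F\quad\text{for all }V. \tag{7.1}$$
Let $s^2=\|V^*\|_F^2+\theta^2g^2T\Lambda+\theta T\varepsilon_0$ and $\Delta_t=\|V_t-U\|_F$. Let $M_n=\sum_{t<n}\langle\bar\nabla_t-\nabla_t,V_t-U\rangle$. Expanding $\Delta_{t+1}^2$ and summing gives, for $n\le T$,
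$$\Delta_n^2+2\theta\sum_{t<n}\big(\mathcal L(V_t)-\mathcal L(U)\big)\le(r+s)^2+2s^2+2\theta M_n. \tag{7.2}$$

Stop the martingale $M_n$ when $\Delta_n$ first exceeds $Q=10(r+s)$. The stopped increments are bounded by $2gQ$. By the maximal Azuma inequality, with probability at least $1-\delta/4$, the stopped martingale satisfies $2\theta M_n\le6Qs$ for all $n\le T$.

On this event, suppose it stops at some $n\le T$. Then (7.1) and (7.2) give
$$\Delta_n^2\le(r+s)^2+2s^2+6Qs+8rQ\le83(r+s)^2<Q^2,$$
a contradiction. So it never stops. Take $n=T$ in (7.2) and use the first part of (7.1):
$$2\theta\sum_{t<T}\big(\mathcal L(V_t)-\mathcal L(V^*)\big)\le-3r^2+62rs+63s^2\le400s^2 .\qquad\square$$

## 8 Proof of Theorem 1

Fix an initialization satisfying Lemma 6.3. For the analysis, let SGD make a zero update on each bad input. By part (a), this agrees with the real algorithm except with probability $Te^{-\Omega(\rho^2)}\le\delta/4$. Define the convex function
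$$\mathcal L(V)=\mathbb E\Big[\mathbb 1_{x\text{ good}}\sum_{j\in J}G(\Psi_j(x)V,y_j^\star)\Big].$$
For good $x$ and vectors $\xi_j\in\mathbb R^d$ of norm at most one, Lemmas 5.1 and 6.1 give
$$\Big\|\sum_{j\in J}\Psi_j(x)^\top\xi_j\Big\|_F^2\le\sum_{j,j'\in J}K_{j,j'}(x,x)+\mathsf{poly}\cdot m^{-1/4}\le3.5\chi .$$
Thus $\mathcal L$ is $g$-Lipschitz.

On a good input the stochastic gradient is $\nabla_t=\sum_j\nabla f_j(x;V_t)^\top\xi_j$, where $\xi_j$ is a subgradient of $G(\cdot,y_j^\star)$ at $f_j(x;V_t)$. Lemma 6.2 and induction on $t$ show that $\|\nabla_t\|_F\le g$ and $\|V_t\|_F\le R$ throughout.

Let $\varepsilon_1$ and $\varepsilon_2$ be the two bounds in Lemma 6.2. Convexity of $G$ gives
$$G(\Psi_jV_t,y_j^\star)-G(\Psi_jU,y_j^\star)\le\langle\nabla f_j(x;V_t)^\top\xi_j,\,V_t-U\rangle+2\varepsilon_1+\varepsilon_2\|V_t-U\|_F .$$
Sum over $j$ and take expectations. The hypothesis of Lemma 7.1 then holds with
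$$\varepsilon_0=2L\varepsilon_1+L\varepsilon_2(2R+\|V^*\|_F)\le\varepsilon/1000,$$
because $L\lambda\rho\le\varepsilon/\rho$ and $m$ is large. Our choices of $\theta$ and $T$ yield $\frac1T\sum_t\mathcal L(V_t)\le\mathcal L(V^*)+3\varepsilon/5$.

Finally, Lemmas 6.2 and 6.3(a) give $\mathsf{Risk}(f(\cdot;V_t))\le\mathcal L(V_t)+\varepsilon/5$. Lemma 6.3 and the bound $\|F^*_j\|\le3\mathfrak N$ give $\mathcal L(V^*)\le\mathsf{Risk}(F^*)+\varepsilon/5$. The failure probabilities add up to less than $\delta$. □

## 9 Proofs of the Remaining Results

*Proof of Corollary 4.1.* Expanding (3.4) gives
$$\sum_{\mathbf i}\|\Xi_{\mathbf i}\|_F^2\le pL^{-k}\sum_{r,s}c_{k}(\Phi_{r,s})^2$$
at degree $k$. After padding, the length and the output time are both $2L$. Each relevant tuple then has $\mu\ge\frac12(2.4L)^{-k}$. Since $2.4\le1.55^2$, we get $\mathfrak N(F^*)^2\le2dp^2\|\Phi\|_{1.55}^2$. Apply Theorem 1 with $\chi=1$.

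For the second claim, let $\tau=\varepsilon/(2p\sqrt d\,\|\Phi\|_{1.55})$. Delete the blocks of each $w_{r,s}$ at positions $i$ with $L-i<\tau L$. Each argument of $\Phi_{r,s}$ moves by at most $\tau$, and $\Phi_{r,s}$ is $\|\Phi\|_{1.55}$-Lipschitz on $[-1,1]$. So the target moves by at most $\varepsilon/2$.

Each remaining coefficient satisfies $\|\Xi_{\mathbf i}\|_F^2\le pL^{-2k}\sum_{r,s}c_k(\Phi_{r,s})^2$. Using $(L-\max\mathbf i)^{-1}\le\sum_n(L-i_n)^{-1}$, the remaining tuples of degree $k$ satisfy
$$\sum_{\mathbf i}\mu_{L,\mathbf i}^{-1}\le k\,1.2^kL^{2k}\big(1+\log(1/\tau)\big).$$
Since $k\,1.2^k\le2.4^k$, the modified target has squared complexity at most $dp^2\|\Phi\|_{1.55}^2(1+\log(1/\tau))$. Apply Theorem 1 with accuracy $\varepsilon/2$. □

*Proof of Corollary 4.2.* Only tuples $\mathbf i=(i,\dots,i)$ occur. For each $i$ and $j$,
$$\sum_{k\ge1}(1.2j)^k\|\Xi_{j,\mathbf i}\|_F^2\le\frac jL\,dp^2\|\Phi\|^2_{\sqrt{1.2L}} .$$
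So time $j$ contributes at most $(L/j)^{1/2}L(1+\log L)\,dp^2\|\Phi\|^2_{\sqrt{1.2L}}$ to $\mathfrak N(F^*)^2$. With all times labeled, use $\sum_j(L/j)^{1/2}\le2L$ and $\chi\le L^2$. For $J=\{L\}$, use $\chi=1$. □

*Proof of Theorem 2.* We first show that $\pi_k\ge ck^{-3/2}$ for $k\ge1$. The derivative of $\frac2\pi\arcsin\frac{1+t}2$ is a positive constant times $(1-t)^{-1/2}(1+t/3)^{-1/2}$. The $k$-th coefficient of this product is $\sum_{r=0}^k(-1/3)^r\omega_r\omega_{k-r}$. Its terms alternate in sign, and each is at most $2/3$ of the previous one in size. So it is at least $\omega_k/3$. Integrating proves the claim.

Hence $\Phi(\langle w,x^\star_i\rangle)$ is a linear functional of $v_i$, of norm $(\sum_kc_k^2/\pi_k)^{1/2}\le C\mathfrak c(\Phi)$. The target becomes $F_j^*=\sum_i\Xi_{j,i}v_i$, with $\|\Xi_{j,i}\|_F^2\le M:=Cdp^2\mathfrak c(\Phi)^2$. Give each of the $L$ copies of token $i$ the coefficient $\Xi_{j,i}/L$.

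Put $n=L-2$. The slow input has length $L'=2nL+2$. Every output time exceeds every real token position by at least $L'/3$. So each relevant $\mu$ is at least $c/L'$, and
$$\mathfrak N(F^*)^2\le n\cdot nL\cdot CL'\cdot M/L^2=O(L^3M).$$
Since $|J|=n\le\sqrt{L'}$, we have $\chi\le2L$. Theorem 1 gives the first claim.

Without dummy tokens, $L'=nL+2$, and label $j$ is read at time $j'=(j-2)L+2$. This time contributes at most $1.2\,(L'/j')^{1/2}L'^2(1+\log L')M/L^2$. Since $\sum_j(L'/j')^{1/2}\le2n$, we get $\mathfrak N(F^*)^2=O(L^3M\log L)$. Again $\chi\le2L$. □

*Proof of Theorem 3.* We use the standard two-point method with $G(u,y)=\|u-y\|-\|y\|$. Suppose the class contains $\pm F$, and some input $x^\circ$ has $Z=\sum_{j\in J}\|F_j(x^\circ)\|\ge4\varepsilon$. Put $\tau=2\varepsilon/Z$.

Under $\mathcal D_\pm$, the input is always $x^\circ$. The label sequence is $F(x^\circ)$ with probability $(1\pm\tau)/2$, and $-F(x^\circ)$ otherwise. The target $\pm F$ has risk $-\tau Z=-2\varepsilon$ under $\mathcal D_\pm$. By the triangle inequality, the two risks of any predictor, or mixture of predictors, add up to at least zero. So no output is $\varepsilon$-competitive under both distributions.

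A successful learner therefore distinguishes $\mathcal D_+$ from $\mathcal D_-$ with both error probabilities at most $\delta$. Their relative entropy is $\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2$. With $N$ samples, the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3N\tau^2}$. Hence $N=\Omega(Z^2\Lambda/\varepsilon^2)$.

Let all tokens of $x^\circ$ equal a unit vector $w$, with ideal feature $v$. For the first claim, take every weight vector to be $w$ and every $\Phi$ to be $z\mapsto\mathfrak cz$. Then $Z=\mathfrak cp\sqrt d\,(L-1)(L-2)/2$.

For the second claim, let the first coordinate of $F_L$ be $\mathfrak N/4$ times the average of $\langle v,v_i\rangle$ over $2\le i\le(L+1)/2$. Let the other coordinates be zero. There are at least $L/4$ such $i$, and each has $\mu_{L,i}\ge1/(3.6L)$. So $\mathfrak N(F)\le\mathfrak N$ and $Z=\mathfrak N/4$. □

# Appendix

## A Random Initialization: Forward Pass and Matrix Products

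We use standard Gaussian conditioning [16, 8]. Let $Z$ have i.i.d. $\mathcal N(0,2/m)$ entries. Let $U$ have orthonormal columns, each chosen from the images under $Z$ of the earlier columns and from randomness independent of $Z$. Then $\Gamma=ZU$ has i.i.d. $\mathcal N(0,2/m)$ entries and is independent of that randomness. Given both, $Z(I-UU^\top)$ has the law it would have for a fresh copy of $Z$.

For $Z=[W\ A]$, we orthonormalize the vectors $(0,x_\ell)$ and $(h_\ell,0)$ as they arise. If one already lies in the current span, we add an arbitrary new direction $(u,0)$ instead. Then $g_\ell=\Gamma U^\top(h_{\ell-1},x_\ell)$, and $\Gamma$ has $O(L)$ columns.

Almost surely no coordinate of $g_\ell$ vanishes. Indeed, for each activation pattern that coordinate is a polynomial in $(W,A)$, and setting $W=0$ shows that the polynomial is nonzero.

**Lemma A.1.** *Let $\Gamma\in\mathbb R^{m\times r}$ have i.i.d. $\mathcal N(0,2/m)$ entries. Let $Cr\log m\le t\le m$ and $\alpha=C\sqrt{t/m}$. With probability at least $1-Ce^{-t}$, for all unit vectors $a,b$ and all $s>0$:*

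*(a)* $\langle\sigma(\Gamma a),\sigma(\Gamma b)\rangle=\kappa(\langle a,b\rangle)\pm\alpha$;

*(b)* $\frac2m\#\{k:(\Gamma a)_k\ge0,\ (\Gamma b)_k\ge0\}=\kappa'(\langle a,b\rangle)\pm\alpha$;

*(c)* $\frac1m\#\{k:|(\Gamma a)_k|\le s/\sqrt m\}\le s+\alpha$;

*(d)* $\sum_k\mathbb 1_{(\Gamma a)_k>0}(\Gamma b)_k^2\le1+\alpha$.

*Proof.* With the stated probability, $\|\Gamma\|^2\le2+O(\sqrt{t/m})$. Part (a) follows from Bernstein's inequality on a $1/m$-net. Parts (b) and (c) are the VC inequality for intersections of two halfspaces.

For (d), use $\mathbb 1_{y>0}\le(1+\operatorname{sgn}y)/2$. It remains to bound $X_b=\sup_a\sum_k\operatorname{sgn}((\Gamma a)_k)(\Gamma b)_k^2$. Multiplying the rows of $\Gamma$ by independent signs preserves its law. Given $\Gamma$, at most $(3m)^r$ sign patterns occur as $a$ varies. So for $0<u\le1/4$ and a standard Gaussian $\xi$,
$$\mathbb E\,e^{umX_b/2}\le(3m)^r\big(\mathbb E\cosh(u\xi^2)\big)^m\le(3m)^re^{Cmu^2}.$$
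Take $u=\frac14\sqrt{t/m}$, apply Markov's inequality, and use a $1/m$-net for $b$. □

**Lemma A.2.** *Fix two true inputs, and let $\alpha=C\rho/\sqrt m$. W.h.p., for all $\ell,\ell'$,*
$$\|h_\ell\|\le2,\qquad\langle h_\ell,h'_{\ell'}\rangle=H_{\ell,\ell'}\pm CL^2\alpha,\qquad\tfrac2m\operatorname{tr}(D_\ell D'_{\ell'})=\kappa'(c_{\ell,\ell'})\pm CL\sqrt\alpha .$$
*Moreover, at most $2m^{2/3}$ coordinates of $g_\ell$ have magnitude at most $m^{-5/6}$.*

*Proof.* By Hoeffding's inequality, inner products of sign features are within $\alpha$ of their ideal values. Their norms are exact. Apply Lemma A.1 with $t=\rho^2$. Part (a) gives $\|h_\ell\|^2=(1\pm\alpha)(\|h_{\ell-1}\|^2+\|x_\ell\|^2)$, so $\|h_\ell\|^2=q_\ell\pm CL\alpha$.

The function $(n,s)\mapsto n\kappa(s/n)$ is 1-Lipschitz in each variable on $\{|s|\le n\}$. By (a), the error in the inner product thus grows by at most $CL\alpha$ per step. The trace estimate follows from (b) and the $\frac12$-Hölder continuity of $\kappa'$. The last claim follows from (c). □

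For $i<j$, let $M_{j,i}=WD_{j-1}W\cdots D_{i+1}W$. The next lemma and its method are due to [2].

**Lemma A.3.** *Fix a true input. W.h.p., for all $i<j$ and all coordinate projections $S,S'$ of rank at most $s\le m/\rho^4$,*
$$\|SM_{j,i}S'\|\le C\rho\sqrt{s/m},\qquad \|M_{j,i}\|\le C\rho^3 .$$
*Also, every column of $B$ and of $BD_jM_{j,i}$ has norm at most $\mathsf{poly}$.*

*Proof.* Fix unit vectors $u,v$. Let $z_i=v$ and $z_\ell=D_\ell Wz_{\ell-1}$, and add the vectors $(z_\ell,0)$ to the adaptive basis. Use Lemma A.1(d) with $t=Cs\rho^2$, for which $\alpha\le1/L$. It gives $\|z_\ell\|\le2$ for all $\ell$. Hence $|u^\top M_{j,i}v|\le2\|u^\top\Gamma\|\le C\sqrt{t/m}$ with probability $1-Ce^{-t}$.

The $s$-sparse unit vectors have $\frac14$-nets, one for each support, of total size at most $(9m)^s$. A union bound proves the first estimate. Splitting the coordinates into $O(\rho^4)$ blocks of size at most $m/\rho^4$ proves the second. The column bounds hold because $B$ is Gaussian and independent of $W$ and $A$. □

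## B Random Initialization: Proof of Lemma 6.1

Let $b$ be row $s$ of $B$, viewed as a column. Put $y_0=D_jb$ and $y_t=D_{j-t}W^\top y_{t-1}$. Define $y'_t$ in the same way from $(x',j',s')$. Then
$$\nabla_WF_{j,s}=\sum_{t=0}^{j-2}y_th_{j-t-1}^\top, \tag{B.1}$$
and Lemma A.3 gives $\|y_t\|\le\mathsf{poly}\cdot\sqrt m$.

Let $\mathcal F$ be the information revealed by the two forward passes. Let $P$ project onto the $O(L)$ directions in which they query $W$. With $W''$ an independent copy of $W$, the matrix $\widetilde W=W(I-P)+W''P$ has the law of $W$ and is independent of $(\mathcal F,B)$. Moreover,
$$W^\top y=(I-P)\widetilde W^\top y+(WP)^\top y,$$
and $WP$ is $\mathcal F$-measurable. So, given $(\mathcal F,B)$, the vectors $y_t$ and $y'_t$ are adaptive queries to $\widetilde W^\top$. Let $\widetilde U$ be their adaptive basis, and let $\widetilde\Gamma=\widetilde W^\top\widetilde U$. Then
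$$W^\top y_t=\widetilde\Gamma\widetilde U^\top y_t+P(W-\widetilde W)^\top y_t .$$
The last term is the image of $b$ under a matrix that is independent of $b$, has rank $O(L)$, and has norm at most $\mathsf{poly}$. Its norm is therefore at most $\mathsf{poly}$ w.h.p.

The Gaussian matrix $\widetilde\Gamma$ has $O(L)$ columns and is independent of $(\mathcal F,B)$. For any coordinate projection $D$ and vector $y$ determined by $(\mathcal F,B)$, it follows that w.h.p.
$$\big\|\widetilde\Gamma^\top D\widetilde\Gamma-\tfrac2m\operatorname{tr}(D)I\big\|\le C\rho/\sqrt m,\qquad\|\widetilde\Gamma^\top y\|\le C\rho\|y\|/\sqrt m .$$
Put $\tau_{t,t'}=\frac2m\operatorname{tr}(D_{j-t}D'_{j'-t'})$. Up to an additive error $\mathsf{poly}\cdot\sqrt m$,
$$\langle y_t,y'_{t'}\rangle=\begin{cases}\tau_{t,t'}\langle y_{t-1},y'_{t'-1}\rangle,&t,t'\ge1,\\ 0,&\text{exactly one of }t,t'\text{ is }0,\\ \mathbb 1_{s=s'}\frac m{2d}\,\tau_{0,0},&t=t'=0 .\end{cases}$$
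The first two cases come from the two preceding estimates. The third is Bernstein's inequality for $B$.

By Lemma A.2, $\tau_{t,t'}\le1+1/L$. Iterating therefore multiplies the error by only $O(L)$, and
$$\langle y_t,y'_{t'}\rangle=\mathbb 1_{s=s'}\mathbb 1_{t=t'}\frac m{2d}\prod_{n=0}^t\tau_{n,n}\pm\mathsf{poly}\cdot\sqrt m .$$
Substitute this into (B.1), apply Lemma A.2, and multiply by $d/(mL)$. The result is $\mathbb 1_{s=s'}$ times (5.1), up to $\mathsf{poly}\cdot m^{-1/4}$. □

## C Stability: Proof of Lemma 6.2

We follow the sparse-perturbation method of [2]. The bound $\|V\|_F\le R$ gives $\|W'\|\le\mathsf{poly}/\sqrt m$. Let $s=\lceil m^{3/4}\rceil$. Call diagonal matrices $E=(E_\ell)$ *admissible* if each has at most $s$ nonzero entries and each $D_\ell+E_\ell$ has entries in $[0,1]$. Define
$$\Pi_{j,i}(E,W')=(D_j+E_j)(W+W')(D_{j-1}+E_{j-1})\cdots(W+W')(D_i+E_i).$$
On the event of Lemma A.3, we claim that, uniformly over admissible $E$ and such $W'$,
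$$\|\Pi_{j,i}(E,W')\|\le\mathsf{poly},\qquad\|B\Pi_{j,i}(E,W')-B\Pi_{j,i}(0,0)\|\le\mathsf{poly}\cdot\sqrt s. \tag{C.1}$$

First take $W'=0$ and expand in the $E_\ell$. At most $L^n$ terms contain exactly $n\ge1$ such factors. In each term, the two outer pieces have norm $O(\rho^3)$. Each of the $n-1$ inner pieces is a matrix $M_{\ell,\ell'}$ between two sparse projections, so it contributes at most $C\rho\sqrt{s/m}\le1/(2L)$. With $B$ in front, the product up to and including the first $E_\ell$ has norm at most $\mathsf{poly}\cdot\sqrt s$, by the column bounds. Summing over $n$ proves (C.1) for $W'=0$.

Next expand in $W'$. The pieces between occurrences of $W'$ have the form $\Pi_{\ell,\ell'}(E,0)$. So the product changes by at most $\mathsf{poly}/\sqrt m$ in norm. Since $\|B\|\le\mathsf{poly}\cdot\sqrt m$, (C.1) follows.

Let $\hat g_\ell,\hat h_\ell$ be computed with $W+W'$. Then $\hat h_\ell-h_\ell=(D_\ell+E_\ell)(\hat g_\ell-g_\ell)$, where $D_\ell+E_\ell$ has entries in $[0,1]$ and $E_\ell$ is supported on the gates that flip. Also,
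$$\hat g_\ell-g_\ell=(W+W')(\hat h_{\ell-1}-h_{\ell-1})+W'h_{\ell-1},\qquad \hat h_j-h_j=\sum_{i=2}^j\Pi_{j,i}(E,W')\,W'h_{i-1}. \tag{C.2}$$
Suppose at most $s$ gates flip at each time before $\ell$. Then (C.1) and (C.2) give $\|\hat g_\ell-g_\ell\|\le\mathsf{poly}/\sqrt m$. By Lemma A.2, the number of flips at time $\ell$ is at most
$$2m^{2/3}+m^{5/3}\|\hat g_\ell-g_\ell\|^2\le s .$$
By induction, $E$ is admissible and $\|\hat h_\ell-h_\ell\|\le\mathsf{poly}/\sqrt m$ for all $\ell$.

By (C.1) and (C.2), $B(\hat h_j-h_j)$ differs from its linearization $\sum_iB\Pi_{j,i}(0,0)W'h_{i-1}$ by at most $\mathsf{poly}\cdot\sqrt{s/m}=\mathsf{poly}\cdot m^{-1/8}$. Also $\|Bh_j\|\le C\rho$ w.h.p. This proves the first estimate of the lemma.

The gradient at $W+W'$ is (B.1) with the perturbed weights, gates and states. The perturbed gates differ from $D_\ell$ by an admissible family. By (C.1) and the bound on $\|\hat h_\ell-h_\ell\|$, the gradient changes by at most $\mathsf{poly}\cdot\sqrt s$ in Frobenius norm. Multiplying by $\sqrt{d/(mL)}$ proves the second estimate. □
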